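# Finite-order adaptive observers for discrete-time nonlinear systems with unmeasured premise variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a discrete-time Takagi-Sugeno (T-S) system with unmeasured premise variables has an adaptive observer with finite $\mathbb L_2$ gain, without any excitation. The state lies in a compact convex set. The unknown parameters lie in a compact set and enter the Lipschitz dynamics separably, for instance affinely. The observer must work for every known additive input. We show that if any causal estimator achieves a finite gain for constant parameters, then so does an observer of finite order. By this we mean an observer with a bounded finite-dimensional state, a finite data window and an estimate that is Lipschitz in that state. The same observer handles time-varying parameters, at a cost proportional to their quadratic variation. Existence is equivalent to two inequalities on pairs of trajectories, which require neither relative degree one nor stable zeros. Separability cannot be dropped: we construct a $C^\infty$ plant with one state, one input and one parameter for which a finite gain is achievable, but not by any observer of finite order.

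## 1. Introduction

An adaptive observer reconstructs the state of a plant whose parameters are unknown. Ideally, the state error converges even when the input is too poor to identify the parameters. Cho and Rajamani (1997) obtained this for continuous-time Lipschitz systems under a matching condition, and Besançon (2000) identified the underlying normal form. For the linear part of the plant, matching amounts to relative degree one and stable zeros between the parameter channel and the output.

In discrete time, Guyader and Zhang (2003) and Ţiclea and Besançon (2016) treat linear time-varying systems, whose matrices have to be measured. To go further, Srinivasarengan et al. (2017) use the sector nonlinearity transformation to write the plant as

$$x_{k+1}=\sum_i\mu_i(x_k,u_k)\Big[\Big(A_i+\sum_j\theta_j\bar A_{ij}\Big)x_k+\Big(B_i+\sum_j\theta_j\bar B_{ij}\Big)u_k\Big],\qquad y_k=Cx_k, \tag{1}$$

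where the weights $\mu_i$ depend on unmeasured states. Their design, based on linear matrix inequalities (LMIs), bounds the error by the energy of the state and the input. Such a bound does not force the error to vanish while the plant keeps operating. They conclude by suggesting that other observer structures be explored for this class.

Other designs admit nonlinear parametrizations or unmeasured regressors, but use excitation to obtain convergence (Tyukin et al., 2013; Meijer et al., 2021; Taghavifar and Delgado Aguilar, 2026). Without excitation, the moving horizon estimator of Schiller and Müller (2023) keeps the error bounded.

The closest work is that of Muntwiler et al. (2023). They assume that some exponentially stable estimator exists. They then obtain exponential stability with unbounded memory, and practical stability, with a residual bias, on a finite horizon. Their assumption already fails for $x_{k+1}=\theta u_k$, where the first nonzero input, and hence a large error, may come arbitrarily late.

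For time-varying parameters and measured regressors, the usual excitation-free bounds involve the path length $\sum_k|\theta_{k+1}-\theta_k|$ or related quantities (Herbster and Warmuth, 2001; Jacobsen and Cutkosky, 2024). Srinivasarengan et al. (2017) use the energy $\sum_k|\theta_{k+1}-\theta_k|^2$, along with that of the parameter itself.

In this paper, we ask which systems of the form (1) admit an observer whose error energy is bounded by the initial errors, the noise and the parameter variation alone, and whether finite memory suffices. The key results are as follows.

- For Lipschitz plants on compact sets, with separable parameters and a known additive input, Theorem 1 gives a necessary and sufficient condition. Whenever it holds, one observer of finite order works for constant and for time-varying parameters. Its dependence on the parameter variation is optimal up to a constant if the parameters can be both hidden and excited (Proposition 1).
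- Theorem 2 shows that, without separability, finite order can be insufficient even for a smooth scalar plant, whatever the update law.

The outline of the paper is as follows. Sec. 2 collects three lemmas, and Sec. 3 formulates the problem. The main theorem is proved in Sec. 4, and the limits of any design are established in Sec. 5. Sec. 6 gives two examples and Sec. 7 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The closed $\rho$-neighbourhood of a set $\Theta$ is $\Theta_\rho$. For a sequence $\theta_k$ and an integer interval $J$, the quadratic variation in the sense of Wiener (1924) is

$$V(J)=\max_{t_0<\dots<t_l\text{ in }J}\ \sum_{i=1}^l|\theta_{t_i}-\theta_{t_{i-1}}|^2 .$$

It is superadditive: $\sum_iV(J_i)\le V(J)$ for subintervals $J_i$ of $J$ that overlap at most in endpoints.

Given an initial estimate $\hat\theta_0$, we put $\theta_{-1}=\hat\theta_0$ and $V_T=V([-1,T-1])$. For a constant parameter, $V_T=|\theta-\hat\theta_0|^2$. For any sequence in $\Theta$,

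$$\sum_{k=0}^{T-1}|\theta_k-\theta_{k-1}|^2\ \le\ V_T\ \le\ \operatorname{diam}(\Theta)\sum_{k=0}^{T-1}|\theta_k-\theta_{k-1}| .$$

### 2.2. Preliminary Results

The first lemma is a form of the extension formula of McShane (1934). It extracts an estimate from a cost through minimum values, which depend regularly on the data even when minimizers do not.

**Lemma 1.** *Let $X\subset\mathbb R^n$ be compact and convex, and let $\mathcal S$ be compact. Let $\pi:\mathcal S\to X$ and $\mathcal J:\mathcal S\to[0,\infty)$ be continuous, with*

$$|\pi(\zeta)-\pi(\zeta')|^2\le\lambda\big(\mathcal J(\zeta)+\mathcal J(\zeta')\big)\qquad\text{for all }\zeta,\zeta'\in\mathcal S.$$

*Let $\operatorname{Est}(\pi,\mathcal J)$ be the projection on $X$ of the vector with components $\min_{\zeta'}\big[\pi_j(\zeta')+\sqrt{\lambda\mathcal J(\zeta')}\big]$. Then $|\operatorname{Est}(\pi,\mathcal J)-\pi(\zeta)|^2\le n\lambda\mathcal J(\zeta)$ for every $\zeta$.*

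*Proof.* Taking $\zeta'=\zeta$ shows that the $j$th minimum is at most $\pi_j(\zeta)+\sqrt{\lambda\mathcal J(\zeta)}$. By the hypothesis, it is at least $\pi_j(\zeta)-\sqrt{\lambda\mathcal J(\zeta)}$. The projection does not increase the distance to $\pi(\zeta)$. ∎

The next two lemmas concern linear regression with drifting parameters. As in directional forgetting (Kulhavý, 1987), old information is discarded only when new information replaces it.

Let $\varphi_k\in\mathbb R^p$, with $|\varphi_k|\le1$, and $Y_k\in\mathbb R$ be the data. We use a cascade of $p$ levels. Level $j$ stores an orthogonal projector $\Pi_j$ of rank $j$, a vector $\xi_j$ in its range, and accumulators $\sigma_j,Q_j,q_j$. Initially the projectors are arbitrary and all else is zero. Put $\Pi_0=0$ and $\xi_0=0$. The estimate is

$$\hat\theta=\sum_{j=1}^p(I-\Pi_1)\cdots(I-\Pi_{j-1})\,\xi_j .$$

On receiving a sample, we set $a_1=\varphi_k$, $b_1=Y_k$ and compute, for $j=1,\dots,p$,

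$$a_{j+1}=(I-\Pi_j)a_j,\qquad b_{j+1}=b_j-a_j^T\xi_j,$$

$$\sigma_j\leftarrow\sigma_j+|a_j|^2,\qquad Q_j\leftarrow Q_j+|a_j|^2\Pi_{j-1}+a_ja_j^T,\qquad q_j\leftarrow q_j+|a_j|^2\xi_{j-1}+a_jb_j .$$

After this, every level with $\sigma_j\ge1$ is *refreshed*. Its $\Pi_j$ becomes the projector on $j$ leading eigenvectors of $Q_j$. Its $\xi_j$ becomes $Q_j^{\dagger}\Pi_jq_j$, where $\dagger$ denotes the pseudoinverse. Its accumulators are then cleared.

**Lemma 2.** *Let $\theta_k\in\mathbb R^p$ be any sequence, with $\theta_{-1}=0$, and let $K_0=(38p^2)^p$. Then $\sum_{k<T}(Y_k-\varphi_k^T\hat\theta_k)^2$, and every value of $|\xi_j|^2$ produced during the first $T$ steps, are at most*

$$K_0\Big(\sum_{k<T}(Y_k-\varphi_k^T\theta_k)^2+V_T\Big).$$

*Proof.* At step $k$, before any refresh, put $\varepsilon_j=b_j-a_j^T\theta_k$ and $\eta_j=\xi_j-\Pi_j\theta_k$. Then $\varepsilon_{j+1}=\varepsilon_j-a_j^T\eta_j$. Since $a_{p+1}=0$, we have $\varepsilon_{p+1}=Y_k-\varphi_k^T\hat\theta_k$. Define

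$$\mathcal A_j=\sum_{k<T}\big(\varepsilon_j^2+|a_j|^2|\eta_{j-1}|^2\big),\qquad\mathcal B_j=\sum_{k<T}|a_j|^2|\eta_j|^2 .$$

Thus $\mathcal A_1$ is the noise energy and $\mathcal A_{p+1}$ is the prediction error energy. Since $|a_{j+1}|\le|a_j|$, we get $\mathcal A_{j+1}\le2\mathcal A_j+3\mathcal B_j$.

The refreshes of level $j$ divide time into periods, on each of which $\sum|a_j|^2<2$. Consider a period $J$ that ends with a refresh at step $t$, and let $\mathcal A_j(J)$ be its contribution to $\mathcal A_j$.

Since $\Pi_{j-1}a_j=0$, each increment of $Q_j$ is $|a_j|^2$ times a projector of rank $j$. Hence $0\le Q_j\le\sigma_jI$ and $\operatorname{tr}Q_j=j\sigma_j$. The $p-j+1$ smallest eigenvalues therefore sum to at least $\sigma_j$, and the $j$th largest is at least $\sigma_j/p$. Moreover,

$$q_j-Q_j\theta_t=\sum_{k\in J}\Big[|a_j|^2\eta_{j-1}+a_j\varepsilon_j+\big(|a_j|^2\Pi_{j-1}+a_ja_j^T\big)(\theta_k-\theta_t)\Big].$$

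As $\eta_{j-1}\perp a_j$, the Cauchy–Schwarz inequality bounds the norm of this vector by $\sqrt{\sigma_j\mathcal A_j(J)}+\sigma_j\sqrt{V(J)}$. Since $\sigma_j\ge1$, the refreshed values satisfy

$$|\xi_j-\Pi_j\theta_t|\le p\Big(\sqrt{\mathcal A_j(J)}+\sqrt{V(J)}\Big). \tag{2}$$

On the next period $J'$, it follows that

$$|\eta_j|^2\le3p^2\big(\mathcal A_j(J)+V(J)\big)+3V(\{t\}\cup J').$$

If $J'$ is the first period, then $|\eta_j|^2\le V(\{-1\}\cup J')$. Summing over periods gives $\mathcal B_j\le12p^2(\mathcal A_j+V_T)$. Hence $\mathcal A_{j+1}+V_T\le38p^2(\mathcal A_j+V_T)$, which proves the first claim. The second follows because (2) gives $|\xi_j|^2\le6p^2(\mathcal A_j+V_T)$. ∎

The plant will be known to be detectable only near the parameter set, which need not be convex. We keep the estimate there by restarts along a prescribed route, an idea that goes back to Mårtensson (1985).

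**Lemma 3.** *Let $\Theta\subset\mathbb R^p$ be compact and $\rho>0$. There exist a constant $K_1$ and a recursive estimator with bounded finite-dimensional state that have the following property. For any $\hat\theta_0\in\Theta$, any vectors $Y_k$ and any matrices $\Phi_k$ with $\|\Phi_k\|\le1$, the estimate $\hat\theta_k$ uses only the data before step $k$ and lies in $\Theta_\rho$. For every sequence $\theta_k\in\Theta$,*

$$\sum_{k<T}|Y_k-\Phi_k\hat\theta_k|^2\le K_1\Big(\sum_{k<T}|Y_k-\Phi_k\theta_k|^2+V_T\Big). \tag{3}$$

*The constant $K_1$ does not depend on the number of rows of $\Phi_k$.*

*Proof.* Put $\delta^2=\rho^2/(4p^2K_0)$, and let $c_1,\dots,c_m\in\Theta$ be a $\delta$-net of $\Theta$. The estimator runs in phases, each with a centre $c$. The first centre is $\hat\theta_0$, and the later ones run cyclically through the net.

Each phase starts a new cascade, and $\hat\theta_k$ is $c$ plus the estimate of that cascade. Let $d_k$ be a unit vector along $Y_k-\Phi_k\hat\theta_k$, arbitrary if this vector is zero. The cascade receives the regressor $\Phi_k^Td_k$ and the value $d_k^T(Y_k-\Phi_kc)$. Its prediction error is then $|Y_k-\Phi_k\hat\theta_k|$, and its noise relative to $\theta_k-c$ has size at most $|Y_k-\Phi_k\theta_k|$.

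The phase ends as soon as its error energy exceeds $\rho^2$, or some $|\xi_j|$ exceeds $\rho/p$. Every estimate in use is thus within $\rho$ of $c$. The stored $q_j$ is bounded too. Indeed, $|b_j|\le|b_{p+1}|+\rho|a_j|$, and the sums of $b_{p+1}^2$ and $|a_j|^2$ over the current period are at most $\rho^2$ and $1$. The other stored quantities are clearly bounded.

Let $\mathcal N(J)$ be the noise energy on an interval $J$, and let $\mathcal E$ be the bracket in (3). For a phase $J$, let $V_c(J)$ be the quadratic variation of $(\theta_k)_{k\in J}$ preceded by $c$. By Lemma 2, the error energy of the phase is at most $K_0(\mathcal N(J)+V_c(J))$. If the phase has ended, the same lemma gives

$$\mathcal N(J)+V_c(J)>4\delta^2. \tag{4}$$

Consider a completed cycle $J'$ of $m$ later phases, starting at step $t$. One of its phases $J$ has $|c-\theta_t|\le\delta$, so that $V_c(J)\le2\delta^2+2V(J')$. By (4), $\mathcal N(J')+V(J')>\delta^2$. There are thus at most $\mathcal E/\delta^2$ completed cycles.

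If any later phase exists, then (4) for the first phase gives $\mathcal E>4\delta^2$. The number of later phases is therefore at most $2m\mathcal E/\delta^2$. Each has $V_c(J)\le\operatorname{diam}(\Theta)^2+V(J)$. Summing over phases proves (3) with $K_1=K_0\big(1+2m\operatorname{diam}(\Theta)^2/\delta^2\big)$. ∎

## 3. System Model and Problem Formulation

### 3.1. System model structures

We consider

$$x_{k+1}=g(x_k,u_k,\theta_k)+v_k+w_k,\qquad y_k=Cx_k+\nu_k. \tag{5}$$

The inputs $u_k\in U$ and $v_k\in\mathbb R^n$ are known. The noises $w_k,\nu_k$ and the parameter $\theta_k\in\Theta$ are unknown. The set $\Theta$ is compact. A *trajectory* is a solution of (5) whose state stays in a given compact convex set $X\subset\mathbb R^n$, such as the sector on which the T-S model is valid.

The input $v_k$ is the known part of the disturbance. It is included in the definitions of Allan et al. (2021) and Muntwiler et al. (2023) as well.

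The plant is *separable* if

$$g(x,u,\theta)=f(x,u)+F(x,u)\psi(\theta), \tag{6}$$

where $\psi:\Theta\to\mathbb R^p$ is Lipschitz, $f$ and $F$ are $L$-Lipschitz in $x\in X$ uniformly in $u$, and $\|F\|\le\bar F$ for some $\bar F>0$.

With bounded inputs and Lipschitz weights, (1) is separable with $\psi(\theta)=\theta$. More generally, so is any T-S model whose weights are products of Lipschitz membership functions of $(x,u)$ and of $\theta$.

### 3.2. Observer structure

A *causal observer* is any deterministic rule that computes $\hat x_k$ from initial estimates $(\hat x_0,\hat\theta_0)\in X\times\Theta$ and the samples $(u_i,v_i,y_i)$, $i<k$. Put $e_k=x_k-\hat x_k$. The observer has *finite gain* if there is a $\Gamma$ such that

$$\sum_{k=0}^T|e_k|^2\le\Gamma\,W_T,\qquad W_T=|e_0|^2+V_T+\sum_{k<T}\big(|w_k|^2+|\nu_k|^2\big), \tag{7}$$

for all initial estimates, all trajectories and all $T\ge1$. It has *finite gain for constant parameters* if (7) holds on the trajectories with constant $\theta_k$.

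The observer has *finite order* if it can be written as

$$z_{k+1}=G(z_k,D_k),\qquad\hat x_{k+1}=H(z_k,D_k), \tag{8}$$

with the following properties:

- $D_k$ consists of the last $\ell$ samples up to time $k$, or all of them if there are fewer;
- $z_0$ is determined by the initial estimates, and $z_k$ stays in a bounded set $Z\subset\mathbb R^d$;
- $H$ is Lipschitz in $z$, uniformly in $D_k$.

Some regularity is needed in this definition, since otherwise the whole past could be stored in the digits of one real number. We impose none on $G$.

### 3.3. Conditions on pairs of trajectories

Take integers $s<t$, two $X$-valued sequences $x,x'$ on $[s,t]$, a common input $u$, and constant parameters $\theta,\theta'\in\Theta$. Put $\Delta_k=x_k-x'_k$ and

$$r_k=\Delta_{k+1}-g(x_k,u_k,\theta)+g(x'_k,u_k,\theta'),\qquad R=\sum_{k=s}^{t-1}\big(|r_k|^2+|C\Delta_k|^2\big).$$

We ask that, for one constant $\gamma$ and all such choices,

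$$\sum_{k=s}^t|\Delta_k|^2\le\gamma\big(|\Delta_s|^2+R\big)\qquad\text{whenever }\theta=\theta', \tag{D1}$$

$$\sum_{k=s}^t|\Delta_k|^2\le\gamma\big(|\Delta_s|^2+|\Delta_t|^2+R\big)\qquad\text{for all }\theta,\theta'. \tag{D2}$$

Condition (D1) is detectability when the parameter is known. Condition (D2) replaces matching. It says that the data and the states at *both* ends of an interval determine the states in between, whatever the parameter.

## 4. Joint state and time-varying parameter estimation

**Theorem 1.** *For a separable plant (5), (6), the following are equivalent.*

*(a) Some causal observer has finite gain for constant parameters.*

*(b) Conditions (D1) and (D2) hold.*

*(c) Some observer of finite order has finite gain, for arbitrary parameter sequences in $\Theta$.*

*Proof.* Clearly (c) implies (a).

**Necessity of the conditions.** Assume (a), and take sequences as in Sec. 3.3, with $s=0$. Following Allan et al. (2021), give the observer the initial estimates $(x'_0,\theta')$ and the data

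$$u_k,\qquad v_k=x'_{k+1}-g(x'_k,u_k,\theta'),\qquad y_k=Cx'_k .$$

These data are produced without noise by $(x',\theta')$, so (7) forces $\hat x=x'$. They are also produced by $(x,\theta)$, with $w_k=r_k$ and $\nu_k=-C\Delta_k$. Hence

$$\sum_{k=s}^t|\Delta_k|^2\le\Gamma\big(|\Delta_s|^2+|\theta-\theta'|^2+R\big). \tag{9}$$

This contains (D1).

To remove the parameter term, repeat the segment $(x_k,x'_k,u_k)_{s\le k<t}$ periodically $m$ times, ending at $(x_s,x'_s)$. The residuals are unchanged, except that the last one in each period becomes $r_{t-1}+\Delta_s-\Delta_t$. Applying (9) to the repeated sequences gives

$$m\sum_{k=s}^{t-1}|\Delta_k|^2\le\Gamma\Big(|\Delta_s|^2+|\theta-\theta'|^2+3m\big(R+|\Delta_s|^2+|\Delta_t|^2\big)\Big).$$

Dividing by $m$ and letting $m\to\infty$ gives (D2) with $\gamma=3\Gamma+1$.

From now on assume (b). Replacing $\theta$ by $\psi(\theta)$ and $\Theta$ by $\psi(\Theta)$ preserves (b) and increases $V_T$ by at most a constant factor. We may therefore take $\psi(\theta)=\theta$, so that $g$ is defined for all parameters in $\mathbb R^p$.

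The observer will be a loop of three parts. A filter estimates the present state from a parameter estimate. A smoother uses the filter to reconstruct past states. A regression on these past states updates the parameter estimate. We will show that the loop gain tends to zero as the smoothing lag grows.

**Reducing the influence of the endpoints.** Choose $\rho>0$ with $4\gamma L^2\rho^2\le1$. Suppose that two sequences use the same constant parameter $\vartheta\in\Theta_\rho$. Replacing it by a nearest point of $\Theta$ changes $r_k$ by at most $L\rho|\Delta_k|$. Then (D1) gives

$$\sum|\Delta_k|^2\le\gamma\big(|\Delta_s|^2+2R\big)+\tfrac12\sum|\Delta_k|^2,$$

so (D1) holds on $\Theta_\rho$ with constant $4\gamma$. If the common parameter changes once in $[s,t)$, we apply this to the two pieces and obtain (D1) with $\gamma_0=8\gamma+16\gamma^2$.

In that situation, $|\Delta_t|^2\le\gamma_0(|\Delta_i|^2+R)$ for each $s\le i<t$. Averaging over $i$ and using (D1) once more gives

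$$|\Delta_t|^2\le\gamma_1\Big(\frac{|\Delta_s|^2}{t-s}+R\Big),\qquad\gamma_1=\gamma_0^2+\gamma_0. \tag{10}$$

Now take constant $\theta,\theta'\in\Theta$ and the interval $[k-N,k+N]$. Apply (D2) on $[k-l,k+l]$, average over $l=1,\dots,N$, and use (D2) on the whole interval. This gives

$$|\Delta_k|^2\le\gamma_1\Big(\frac{|\Delta_{k-N}|^2+|\Delta_{k+N}|^2}{N}+R\Big). \tag{11}$$

**Construction of the observer.** Put $\kappa=2n\gamma_1$ and fix an integer $M\ge2\kappa$. The integer $N\ge M$ will be chosen last. The parameter estimate $\hat\theta_i$ will have a constant value $\hat\theta^b\in\Theta_\rho$ on each block $I_b=[bN,(b+1)N)$. For an $X$-valued sequence $\zeta$, define

$$c_i(\zeta,\vartheta)=|\zeta_{i+1}-g(\zeta_i,u_i,\vartheta)-v_i|^2+|y_i-C\zeta_i|^2 .$$

*Filter.* For $k\ge1$ and $s=\max(0,k-M)$, let $\hat x_k=\operatorname{Est}(\zeta\mapsto\zeta_k,\mathcal J_k)$, with the moving horizon cost

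$$\mathcal J_k(\zeta)=\frac{|\zeta_s-\hat x_s|^2}{k-s}+\sum_{i=s}^{k-1}c_i(\zeta,\hat\theta_i).$$

*Smoother.* For $k\ge N$, let $\check x_k=\operatorname{Est}(\zeta\mapsto\zeta_k,\check{\mathcal J}_k)$, with

$$\check{\mathcal J}_k(\zeta)=\frac{|\zeta_{k-N}-\hat x_{k-N}|^2+|\zeta_{k+N}-\hat x_{k+N}|^2}{N}+\min_{\vartheta\in\Theta}\sum_{i=k-N}^{k+N-1}c_i(\zeta,\vartheta).$$

For two candidates $(\zeta,\vartheta)$ and $(\zeta',\vartheta')$, we have $|r_i|^2+|C\Delta_i|^2\le2c_i(\zeta,\vartheta)+2c_i(\zeta',\vartheta')$. Also, $\hat\theta_i$ changes at most once in a filter window. By (10) and (11), both costs satisfy the hypothesis of Lemma 1 with $\lambda=2\gamma_1$, and we use this value in both.

*Parameter update.* For $b\ge1$, stack the matrices $F(\check x_i,u_i)$, $i\in I_b$, into $\Phi^b$. Stack the vectors $\check x_{i+1}-f(\check x_i,u_i)-v_i$ into $Y^b$. These are available as soon as $\hat x_{(b+2)N}$ has been computed.

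Run two copies of the estimator of Lemma 3, both started at $\hat\theta_0$. One receives the odd blocks and the other the even blocks $b\ge2$, with the data divided by $\sqrt N\bar F$. Put $\hat\theta^0=\hat\theta^1=\hat\theta^2=\hat\theta_0$, and let $\hat\theta^{b+2}$ be the estimate produced after block $b$. It is first needed to compute $\hat x_{(b+2)N+1}$, so the scheme is causal.

This observer has the form (8) with $\ell=3N$. Its state consists of the last $3N+1$ values of $\hat x$ and $\hat\theta$, a bounded counter, and the states of the two estimators. All of these are bounded.

For fixed $\zeta$ and data, $\sqrt{\mathcal J_k(\zeta)}$ is the norm of an affine function of $(\hat x_s,\hat\theta_s,\dots,\hat\theta_{k-1})$, with Lipschitz constant at most $\max(1,\bar F)$. Minimization over $\zeta$ and projection preserve uniform Lipschitz continuity. Hence $H$ is Lipschitz in $z$, uniformly in the data.

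**Bounds for the three parts.** It suffices to prove (7) for $T=BN$ with $B$ an integer. Indeed, any trajectory can be prolonged with constant state, constant parameter and no noise by a suitable $v$, and this leaves $W_T$ unchanged.

Write $S=\sum_{k=0}^T|e_k|^2$. Below, $K$ denotes constants that are independent of $N$, and $K_N$ constants that may depend on $N$. None depends on $T$ or on the trajectory.

For the filter, Lemma 1 with $\zeta=x$ gives

$$|e_k|^2\le\kappa\Big(\frac{|e_s|^2}{k-s}+\sum_{i=s}^{k-1}c_i(x,\hat\theta_i)\Big).$$

For $k\le M$ we have $s=0$, and for $k>M$ the coefficient of $|e_s|^2$ is at most $1/2$. Summing over $k$ yields

$$S\le(2+2\kappa M)\Big(|e_0|^2+\sum_{i<T}c_i(x,\hat\theta_i)\Big). \tag{12}$$

For the smoother, use $\zeta=x$ and $\vartheta=\theta_k$. We have

$$c_i(x,\theta_k)\le2\bar F^2|\theta_i-\theta_k|^2+2|w_i|^2+|\nu_i|^2 .$$

For a fixed lag $l$, splitting into residue classes gives $\sum_k|\theta_{k+l}-\theta_k|^2\le|l|V_T$. Lemma 1 therefore yields

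$$\sum_{k=N}^{T-N}|\check x_k-x_k|^2\le\frac{2\kappa}{N}S+K_NW_T. \tag{13}$$

For the regression, let $E^b(\vartheta)$ be the stack, over $i\in I_b$, of the vectors

$$x_{i+1}-g(x_i,u_i,\vartheta)-v_i=F(x_i,u_i)(\theta_i-\vartheta)+w_i .$$

Since $g$ is Lipschitz in $x$, uniformly for $\vartheta\in\Theta_\rho$,

$$\big|Y^b-\Phi^b\vartheta-E^b(\vartheta)\big|^2\le K\sum_{i=bN}^{(b+1)N}|\check x_i-x_i|^2\qquad(\vartheta\in\Theta_\rho). \tag{14}$$

Superadditivity of $V$ also gives

$$|E^0(\hat\theta_0)|^2+\sum_{b<B}|E^b(\theta_{bN})|^2\le K_NW_T. \tag{15}$$

The data of the last block, $b=B-1$, do not influence $\hat\theta^0,\dots,\hat\theta^{B-1}$. For the analysis we may thus form them from the true states, so that the left side of (14) vanishes for that block. The blocks $1\le b\le B-2$ involve only the smoothed states that appear in (13).

Apply Lemma 3 to each copy, with the comparison sequence $\theta_{bN}$, whose quadratic variation is at most $V_T$. Undoing the scaling gives

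$$\sum_{b=1}^{B-1}|Y^b-\Phi^b\hat\theta^b|^2\le K_1\sum_{b=1}^{B-1}|Y^b-\Phi^b\theta_{bN}|^2+2K_1N\bar F^2V_T .$$

The factor $N$ multiplies only $V_T$, and $K_1$ does not depend on $N$. Using (14) on both sides, and then (13) and (15), we obtain

$$\sum_{i<T}c_i(x,\hat\theta_i)=\sum_{b<B}|E^b(\hat\theta^b)|^2+\sum_{i<T}|\nu_i|^2\le\frac KN S+K_NW_T. \tag{16}$$

**Closing the loop.** Inequalities (12) and (16) give $S\le(K/N)S+K_NW_T$. Any choice $N\ge\max(M,2K)$ proves (7). ∎

**Corollary 1.** *Let (b) hold for a separable plant. If $w$ and $\nu$ are square summable and $\sup_TV_T<\infty$, then the observer above gives $e_k\to0$ for every input. Suppose in addition that $\psi(\theta)=\theta$ and that, along the true trajectory,*

$$\sum_{i=k}^{k+N_0-1}F(x_i,u_i)^TF(x_i,u_i)\ge\beta I\qquad\text{for all }k,$$

*with $\beta>0$. If $N$ is also chosen at least $N_0$, then $\sum_k|\theta_k-\hat\theta_k|^2<\infty$.*

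*Proof.* The first claim follows from (7). For the second,

$$\beta|\hat\theta^b-\theta_{bN}|^2\le|E^b(\hat\theta^b)-E^b(\theta_{bN})|^2,$$

which is summable by (7), (15) and (16). Finally, $\sum_{i\in I_b}|\theta_i-\theta_{bN}|^2\le NV(I_b)$ is summable over $b$. ∎

The conditions can be certified on the vertices of a polytopic model.

**Corollary 2.** *For a separable plant, suppose that $g(x,u,\theta)-g(x',u,\theta)=A(x-x')$ always holds with some $A\in\operatorname{co}\{A_1,\dots,A_m\}$. Suppose also that the range of $F(x,u)$ lies in that of a constant matrix $\mathcal F$. Then (c) holds if there exist $P=P^T>0$, $\Sigma=\Sigma^T$ and $\Omega$ such that, for all $i$,*

$$A_i^TPA_i-P-C^TC<0,$$

$$\operatorname{diag}\big(-\Sigma-C^TC,\ 0,\ \Sigma\big)+\Omega\begin{bmatrix}A_i&\mathcal F&-I\end{bmatrix}+\begin{bmatrix}A_i&\mathcal F&-I\end{bmatrix}^T\Omega^T<0 .$$

*Proof.* By convexity, both inequalities hold uniformly on the polytope. We can write $\Delta_{k+1}=A\Delta_k+\mathcal Fd_k+r_k$, with $d_k=0$ if $\theta=\theta'$. In that case the first LMI and Young's inequality give, for some $\alpha>0$,

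$$\Delta_{k+1}^TP\Delta_{k+1}-\Delta_k^TP\Delta_k\le-\alpha|\Delta_k|^2+|C\Delta_k|^2+K|r_k|^2 .$$

Summing and using $P>0$ gives (D1). For arbitrary $\theta,\theta'$, evaluate the second LMI on $(\Delta_k,d_k,\Delta_{k+1})$. This gives the same inequality with $\Sigma$ in place of $P$, and summing gives (D2). ∎

*Remark 1.* The matrix $\Sigma$ may be indefinite, because (D2) allows a terminal term. This is what admits unstable zeros. Running unstable zero dynamics backwards is familiar from stable inversion (Devasia et al., 1996). Here the filter supplies the terminal state, so a finite lag leaves no bias.

*Remark 2.* The necessity of (b) uses the freedom in $v$. For a plant that is only operated with $v=0$, condition (b) remains sufficient, but we do not claim that it is necessary.

## 5. Limits of Adaptive Observer Design

### 5.1. Parameter variation

The term $V_T$ in (7) cannot be improved when the parameters can be both hidden and excited. They are hidden in (1) at $x=0$, $u=0$, if this point belongs to the sector.

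**Proposition 1.** *Suppose that $g(x^\circ,u^\circ,\cdot)$ is constant for some $(x^\circ,u^\circ)\in X\times U$. Suppose also that there is an $\alpha>0$ such that each pair $\theta,\theta'\in\Theta$ has a probe, that is, a point $(x,u)\in X\times U$ at which $g(x,u,\theta)$ and $g(x,u,\theta')$ lie in $X$ and are at least $\alpha|\theta-\theta'|$ apart.*

*Take any causal observer and any list $\vartheta_0,\dots,\vartheta_m\in\Theta$, with quadratic variation $V$. There is a noise-free trajectory, with exact initial estimates, whose parameter sequence is this list with some entries repeated, and for which*

$$\sum_k|e_k|^2\ge\alpha^2V/4 .$$

*Proof.* Let $t_0<\dots<t_l$ attain $V$. Start at $(x^\circ,\vartheta_0)$ and perform rounds $i=1,\dots,l$.

In round $i$, apply $u^\circ$ at the state $x^\circ$ for $m+1$ steps. Use $v$ to hold the state there and, at the last of these steps, to move it to the probe of $\vartheta_{t_{i-1}},\vartheta_{t_i}$. Meanwhile the parameter advances along the list and stops at one of these two values. Then apply the probe input with $v=0$.

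The data so far are the same for both values, and so is the next estimate. For one of them, the next error is at least $\alpha|\vartheta_{t_i}-\vartheta_{t_{i-1}}|/2$. Select that value and use $v$ to return to $x^\circ$. After the last round, let the parameter finish the list. ∎

In particular, if $\Theta$ contains a segment, then $\sum_k|\theta_{k+1}-\theta_k|^2$ cannot replace $V_T$ for such a plant. Crossing the segment in $m$ equal steps makes this sum equal to $V/m$. Jacobsen and Orabona (2024) prove a related impossibility for online linear optimization.

### 5.2. Finite order

We now show that the implication from (a) to (c) depends on separability, and that smoothness is no substitute for it.

**Theorem 2.** *There is a $C^\infty$ function $g:[0,1]^2\to[0,1]$ such that the plant*

$$x_{k+1}=g(u_k,\theta)+v_k+w_k,\qquad y_k=x_k+\nu_k,\qquad X=U=\Theta=[0,1],$$

*has a causal observer with finite gain for constant parameters, but no such observer of finite order. The latter remains true if (7) is required only for $v=w=0$.*

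The proof uses the polynomial designs of Nisan and Wigderson (1994), and an adversary in the spirit of the approximate fingerprints of Angluin (1990). Memory lower bounds for the related problem of prediction with expert advice are given by Woodruff et al. (2023).

*Proof.* **The plant.** For each $j\ge3$, choose a prime $q=q_j$ so large that

$$q\ge\max(j^3,2^{j+1}),\qquad\big(2\lceil\log_2q\rceil\big)^{j^3}\le q^2 .$$

A *candidate* is a pair $(i,a)$ with $1\le i\le j^3$ and $a\in\mathbb F_q=\{0,\dots,q-1\}$. A *test* specifies, for each $i$, one of the $\lceil\log_2q\rceil$ binary positions and a bit. The candidate $(i,a)$ *passes* the test if $a$ has the bit specified for $i$ in the position specified for $i$. There are at most $q^2$ candidates and at most $q^2$ tests.

In $[2^{-j},2^{1-j}]$, choose $q^2$ points at distance at least $q^{-3}$ from each other and from the endpoints. Represent the candidates by distinct parameter values among these points, and the tests by distinct input values among them.

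Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. Put $h_j=q_j^{-j}$ and

$$g(u,\theta)=\sum_{j\ge3}h_j\sum_{\theta'\text{ passes }u'}\chi\big(q_j^3(u-u')\big)\,\chi\big(q_j^3(\theta-\theta')\big),$$

where the inner sum runs over the candidates and tests of level $j$.

The supports are disjoint, and the derivatives of order $m$ at level $j$ are $O(q_j^{3m-j})$. The series thus converges in every $C^m$. The function $g$ vanishes with all its derivatives when $u=0$ or $\theta=0$. For a test and a candidate of level $j$, it equals $h_j$ if the candidate passes, and $0$ otherwise.

**An observer of infinite order.** By Taylor's formula, $g(u,\theta)=\langle\varphi(u),\psi(\theta)\rangle$ in $L^2[0,1]$, where

$$\varphi(u)=\partial_\theta^2g(u,\cdot),\qquad\psi(\theta)=(\theta-\cdot)_+ .$$

The norm of $\varphi(u)$ is bounded by some $\bar\varphi$, and $\psi$ is $1$-Lipschitz. Starting from $\hat\psi_0=\psi(\hat\theta_0)$, put

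$$\hat x_{k+1}=\langle\varphi(u_k),\hat\psi_k\rangle+v_k,\qquad\hat\psi_{k+1}=\hat\psi_k+\bar\varphi^{-2}\varphi(u_k)\,(y_{k+1}-\hat x_{k+1}).$$

Let $\varepsilon_k=\langle\varphi(u_k),\psi(\theta)-\hat\psi_k\rangle$, so that $e_{k+1}=\varepsilon_k+w_k$. Expanding the square gives the usual least mean squares inequality (Hassibi et al., 1996),

$$\bar\varphi^2\|\psi(\theta)-\hat\psi_{k+1}\|_{L^2}^2\le\bar\varphi^2\|\psi(\theta)-\hat\psi_k\|_{L^2}^2+(w_k+\nu_{k+1})^2-\varepsilon_k^2 .$$

Sum this over $k<T$. Since $\nu_T$ does not affect $\hat x_1,\dots,\hat x_T$, we may set it to zero, and (7) follows.

**A family that no observer state represents.** Suppose that an observer (8) has gain $\Gamma$ for constant parameters, with $H$ Lipschitz in $z$ with constant $\Lambda>0$. Fix a level $j$, and write $q=q_j$ and $h=h_j$.

Each polynomial $\pi$ over $\mathbb F_q$ of degree at most $j^2$ defines a family of candidates,

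$$\mathcal P_\pi=\{(i,\pi(i)):1\le i\le j^3\}.$$

Distinct polynomials $\pi,\pi'$ agree at no more than $j^2$ points. For each $i$, specify a bit of $\pi(i)$, in a position where it differs from $\pi'(i)$ whenever there is one. This defines a test passed by all of $\mathcal P_\pi$ and by at most $j^2$ members of $\mathcal P_{\pi'}$.

Call a test $u$ *decisive* for $\pi$ if $g(u,\cdot)$ has a common value on all but at most $j^2$ members of $\mathcal P_\pi$. This value is unique since $j\ge3$, and we denote it by $o_\pi(u)\in\{0,h\}$. Let $D(u)$ be the full data window whose entries are all zero, except for the last input, which is $u$. Say that $z\in Z$ *represents* $\pi$ if

$$|H(z,D(u))-o_\pi(u)|<h/4\qquad\text{for every test }u\text{ decisive for }\pi .$$

If $z$ represents $\pi$ and $z'$ represents $\pi'\ne\pi$, the test constructed above gives $|z-z'|>h/(2\Lambda)$. The bounded set $Z\subset\mathbb R^d$ contains at most $(K/h)^d=K^dq^{jd}$ points with this separation, where $K$ depends only on the observer. There are $q^{j^2+1}$ polynomials. For every sufficiently large $j$, some $\pi$ is therefore represented by no $z\in Z$.

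**The data.** Fix such $j$ and $\pi$, and take $x_0=\hat x_0=0$ and $v=w=0$. At each time $k=\ell+1,2(\ell+1),\dots,m(\ell+1)$, apply a decisive test $u_k$ for which

$$|H(z_k,D(u_k))-o_\pi(u_k)|\ge h/4,$$

and report $y_{k+1}=o_\pi(u_k)$. All other inputs and outputs are zero. The window at each test time is then exactly $D(u_k)$.

Every $\theta\in\mathcal P_\pi$ explains these data. The required noise has size $h$ after the tests with $g(u_k,\theta)\ne o_\pi(u_k)$, and is zero at all other times. Each test requires noise for at most a fraction $1/j$ of the family. Hence some $\theta\in\mathcal P_\pi$ requires noise at most $m/j$ times.

For this $\theta$, each of the other tests produces an error of at least $h/4$. Since $V_T\le1$, inequality (7) gives

$$\Big(1-\frac1j\Big)\frac{mh^2}{16}\le\Gamma\Big(1+\frac{mh^2}{j}\Big).$$

Letting $m\to\infty$ gives $\Gamma\ge(j-1)/16$. This is impossible for all large $j$. ∎

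## 6. Illustrative Examples

**Waste water treatment.** The model used by Srinivasarengan et al. (2017) is

$$\begin{aligned}x_{1,k+1}&=(1-u_k)x_{1,k}+(a_0+\theta)\,m(x_k),\\ x_{2,k+1}&=(1-u_k)x_{2,k}+du_k-c(a_0+\theta)\,m(x_k),\end{aligned}\qquad m(x)=\frac{x_1x_2}{x_2+b},$$

with $y_k=x_{1,k}$, $a_0=0.5$, $b=c=0.4$ and $d=2$. Here $X=[0.01,6]\times[0.01,3]$ and $\Theta=[-0.3,0.3]$. Let $U=[u_{\min},0.4]$, and add $v,w,\nu$ as in (5).

For any two parameters, the combination $\sigma_k=c\Delta_{1,k}+\Delta_{2,k}$ satisfies

$$\sigma_{k+1}=(1-u_k)\sigma_k+\begin{bmatrix}c&1\end{bmatrix}r_k .$$

If $u_{\min}>0$, this recursion is stable. Since $\Delta_{1,k}=C\Delta_k$, we get $\sum_{k=s}^{t-1}|\Delta_k|^2\le K(|\Delta_s|^2+R)$, which proves (D2). It also proves (D1), because $|\Delta_t|\le K|\Delta_{t-1}|+|r_{t-1}|$ when $\theta=\theta'$.

If $u_{\min}=0$, take $u=0$ and constant sequences with $x_1=x_1'$ and $x_2\ne x_2'$. For $x_2'$ close to $x_2$, we can choose the parameters so that $(a_0+\theta)m(x)=(a_0+\theta')m(x')$. Then $R=0$, and (D2) fails on long intervals.

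An observer with finite gain in the sense of (7) thus exists exactly when the input is bounded away from zero. It can then be taken of finite order.

**A plant with an unstable zero.** Consider

$$x_{1,k+1}=x_{2,k}-2x_{3,k},\qquad x_{2,k+1}=\theta_1\sin x_{2,k}+\theta_2u_k,\qquad x_{3,k+1}=x_{2,k},$$

with $y_k=x_{1,k}$, $X=[-6,6]\times[-2,2]^2$, $U=[-1,1]$ and $\Theta=[-0.9,0.9]\times[-1,1]$. The regressor depends on an unmeasured state.

The transfer function from the parameter channel to the output is $(z-2)/z^3$. It has relative degree two and an unstable zero, so matching fails on both counts. No uniformly exponentially stable estimator exists either, since $\theta_2$ is invisible for as long as $u=0$.

Nevertheless, (b) holds. If $\theta=\theta'$, then $|\Delta_{2,k+1}|\le0.9|\Delta_{2,k}|+|r_k|$, and (D1) follows. For arbitrary parameters, the first and third equations give

$$\Delta_{3,k}=\tfrac12\big(\Delta_{3,k+1}-\Delta_{1,k+1}+r_{1,k}-r_{3,k}\big),\qquad\Delta_{2,k}=\Delta_{3,k+1}-r_{3,k}.$$

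The first recursion is stable backwards in time, which proves (D2). Theorem 1 thus provides an observer of finite order. Proposition 1 applies with $\alpha=1/\sqrt2$, so its dependence on the parameter variation is optimal up to a constant.

## 7. Concluding Remarks

For separable Lipschitz plants of the form (5), which include T-S models with unmeasured premise variables, we characterized the existence of an adaptive observer with finite $\mathbb L_2$ gain without excitation. Neither finite order nor time variation of the parameters requires an additional condition. For smooth plants that are not separable, finite order is a real restriction.

The construction is not optimized for computation. It uses global minima of finite-dimensional problems that are in general nonconvex, and its constants grow quickly with the number of parameters. Finding a convex implementation under the LMIs of Corollary 2 is a natural next step. It also remains to decide whether finite order suffices for real-analytic plants that are not separable, since the plant of Theorem 2 is smooth but not analytic.
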